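\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\title{Detecting truncation of a tail: exact power bounds in all max-domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Beirlant, Fraga Alves and Reynkens (2017) proposed a test for truncation of a tail with extreme value index $\xi>-1/2$. We determine how much power such tests can have when, on average, $m$ observations are lost from a large independent sample. Among tests of asymptotic level $q$ at every continuous distribution in a max-domain of attraction, we find the asymptotic maximin power for each real $\xi$. It equals $\min(1,qe^m)$, the power for a known parent distribution, if and only if $\xi\ge-1/2$. For $\xi<-1/2$ and $q\to0$, detection takes about $\log(1/q)/K(\xi)$ lost observations, with an explicit constant $K(\xi)<1$ that vanishes only at $\xi=-1$. Maximin power one can be approached but not attained: a test with limiting power one at a finite $m$ on all generalised Pareto tails of index $\xi$ has asymptotic size one somewhere in the same domain of attraction. Under a polynomial second-order bound, and for $\xi\ge-1/2$, we obtain the minimax rate at which the power for a known parent is approached.
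\end{abstract}

\section{Introduction}

Extreme value methods assume that the normalised maximum of a sample converges in distribution to
\[
G_\xi(y)=\exp\left(-(1+\xi y)^{-1/\xi}\right),\qquad 1+\xi y>0,
\]
for some real $\xi$. Excesses over high thresholds are then approximately generalised Pareto. For earthquake magnitudes, river flows and other data, the variable $Y$ of interest may only be observed below an unknown level $T$. The analyst then has to decide whether the largest values are absent because of truncation or because the tail is short.

Aban et al.\ (2006) gave a test for truncation of a Pareto tail. Beirlant et al.\ (2016) studied it for Pareto-type tails and added a second test, which is consistent when the number of lost observations is of the order of the number $k\to\infty$ of order statistics used. Chakrabarty and Samorodnitsky (2012), in a related heavy-tailed model, tested a vanishing against a diverging number of affected observations. Zou et al.\ (2020) estimated a number of missing extremes of order $k$. Holschneider et al.\ (2014) examined the errors of tests for the truncation point in the parametric Gutenberg--Richter model.

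The closest work is Beirlant et al.\ (2017), who treat all $\xi>-1/2$. With $X_{1,n}\le\dots\le X_{n,n}$ the ordered data and $(\hat\xi_k,\hat\sigma_k)$ estimates of the generalised Pareto parameters, they reject at level $q$ when
\begin{equation}\label{eq:test}
T_{k,n}=k\left(1+\hat\xi_k\,\frac{X_{n,n}-X_{n-k,n}}{\hat\sigma_k}\right)^{-1/\hat\xi_k}>\log(1/q).
\end{equation}
They derive the null distribution and assess the power by simulation. To our knowledge, the best possible power for an unknown parent distribution has not been determined, even for $\xi>0$.

In this paper we determine it for every real $\xi$, under the domain of attraction condition and continuity alone (Theorems~\ref{thm:env} and~\ref{thm:value}). The value $-1/2$ turns out to be the exact limit for matching a statistician who knows the parent. Detection itself remains possible for every $\xi\ne-1$, at a cost that we compute. We then construct distributions which show that no test can combine power one at a finite number of lost observations with validity on a whole domain of attraction (Theorem~\ref{thm:imp}). Finally we find the minimax loss of power for $\xi\ge-1/2$ under a polynomial second-order bound (Theorem~\ref{thm:rate}).

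Several ingredients are borrowed. The role of $\xi=-1/2$ in endpoint estimation is classical (Woodroofe, 1972; Smith, 1985), and Poisson limits of Weibull-type location models were studied by Janssen and Reiss (1988). Invariant inference from a fixed number of extremes was developed by M\"uller and Wang (2017). We also use the Hunt--Stein averaging argument (Lehmann and Romano, 2005), a test in the manner of Hoeffding (1965), and tail perturbations of the kind introduced by Hall and Welsh (1984) and Drees (1998).

\section{Model}

Let the parent variable $Y$ have a continuous distribution function $F$, with $\bar F=1-F$ and tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$. Put $h_\xi(v)=(v^\xi-1)/\xi$ and $h_0(v)=\log v$. We write $F\in\mathcal D_\xi$ if $F$ is attracted to $G_\xi$, that is, if for some positive function $a$
\begin{equation}\label{eq:doa}
\frac{U(tv)-U(t)}{a(t)}\to h_\xi(v)\qquad(t\to\infty)
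\end{equation}
locally uniformly in $v>0$ (de Haan and Ferreira, 2006, Section~1.1).

The data $X_1,\dots,X_n$ are independent copies of $Y\,|\,Y<T$, where $T=T_n$ tends to the right endpoint of $F$. With the truncation odds $D_T=\bar F(T)/F(T)$, we measure truncation by
\[
m=-n\log F(T)=n\log(1+D_T).
\]
For fixed $m$ this is, up to $O(1/n)$, the expected number $nD_T$ of values lost while $n$ values are collected. We write $\PP_{F,m}$ for the law of the sample, so that $m=0$ means no truncation. Beirlant et al.\ (2017) call truncation \emph{rough} when $nD_T/k$ has a positive limit and \emph{light} when $nD_T/k\to0$. A fixed $m$ is therefore light for every $k\to\infty$.

Let $V_n=-n\log F(X_{n,n})$, which is standard exponential under $\PP_{F,0}$. Any test $\phi_n$, possibly randomised, satisfies
\begin{equation}\label{eq:LR}
\EE_{F,m}\,\phi_n=e^m\,\EE_{F,0}\left[\phi_n\one\{V_n>m\}\right].
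\end{equation}
Throughout, $q\in(0,1)$ and $c=\log(1/q)$. If $F$ is known, \eqref{eq:LR} shows that the best test of level $q$ rejects when $V_n>c$, and has power
\begin{equation}\label{eq:oracle}
\min(1,qe^m).
\end{equation}
When $F$ is unknown, we call a sequence of tests \emph{valid} if
\[
\limsup_{n\to\infty}\EE_{F,0}\,\phi_n\le q\qquad\text{for all }\xi\in\mathbb R\text{ and all }F\in\mathcal D_\xi .
\]

Our examples are smooth. We say that $F$ has \emph{local index} $\gamma$, a bounded measurable function on $[0,\infty)$, if for some $\mu\in\mathbb R$ and $\sigma>0$
\begin{equation}\label{eq:u}
u(x):=U(e^x)=\mu+\sigma\int_0^x\exp\left(\int_0^y\gamma(w)\,dw\right)dy .
\end{equation}
Then $Y=_du(E)$ with $E$ standard exponential. If $\gamma(x)\to\xi$, then $F\in\mathcal D_\xi$ with $a(t)=u'(\log t)$. We use two classes.
\begin{itemize}
\item $\mathcal G_\xi$ consists of the $F$ with $\gamma(x)=\xi$ for all large $x$. Their tails are exactly generalised Pareto from some threshold on.
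\item $\mathcal H=\mathcal H(\xi,\bar\xi,r,C)$, where $\xi<\bar\xi$ and $r,C>0$, consists of the $F$ for which there is a $g\in[\xi,\bar\xi]$ with $|\gamma(x)-g|\le Ce^{-rx}$ for all $x\ge0$.
\end{itemize}
We also need the second-order condition of Beirlant et al.\ (2017) in the case $\rho=0$: for some $A(t)\to0$ of constant sign and all $v>0$,
\begin{equation}\label{eq:so}
\frac1{A(t)}\left(\frac{U(tv)-U(t)}{a(t)}-h_\xi(v)\right)\to\int_1^vs^{\xi-1}\log s\,ds .
\end{equation}

\section{Inference}

\subsection{Tests based on the top spacings}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and put
\[
Z_j=h_\xi(1/\Gamma_j),\qquad W_j=Z_1-Z_j,\qquad W=(W_j)_{j\ge2}.
\]
Write $X_{n-j+1,n}=U(e^{\eta_j})$, where $\eta_1>\dots>\eta_n$ is an ordered standard exponential sample. Since $(ne^{-\eta_j})_{j\le k}\to_d(\Gamma_j)_{j\le k}$, relation \eqref{eq:doa} gives, for fixed $k$ and $F\in\mathcal D_\xi$, under $\PP_{F,0}$,
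\begin{equation}\label{eq:weak}
\left(V_n,\Big(\frac{X_{n-j+1,n}-U(n)}{a(n)}\Big)_{j\le k}\right)\to_d\left(\Gamma_1,(Z_j)_{j\le k}\right).
\end{equation}
Shape and scale can be recovered from many extremes, so that only the location remains as a nuisance. In view of \eqref{eq:LR} we define
\begin{equation}\label{eq:pi}
\pi_\xi(m,q)=\max\left\{e^m\,\EE\left[\psi(W)\one\{\Gamma_1>m\}\right]:\ 0\le\psi\le1,\ \EE\psi(W)\le q\right\}.
\end{equation}
We call the quantity maximised the power of $\psi$, and $\EE\psi(W)$ its size. By the Neyman--Pearson lemma, the maximum is attained by rejecting for large values of $\PP(\Gamma_1>m\,|\,W)$.

For $\xi<0$ put $\alpha=-1/\xi$, so that $W_j/\alpha=\Gamma_j^{1/\alpha}-\Gamma_1^{1/\alpha}$. Given $\Gamma_1=s^\alpha$, the points $W_j/\alpha$ form a Poisson process on $(0,\infty)$ with intensity
\[
\lambda_s(x)=\alpha(x+s)^{\alpha-1}.
\]
Hence $(\Gamma_1,W_2/\alpha,\dots,W_l/\alpha)$ has density
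\begin{equation}\label{eq:dens}
e^{-(s+w_l)^\alpha}\prod_{j=2}^l\lambda_s(w_j),\qquad s=v^{1/\alpha},
\end{equation}
at $v>0$, $0<w_2<\dots<w_l$. This gives $\PP(\Gamma_1>m\,|\,W)$ as a limit of ratios of one-dimensional integrals.

\subsection{Asymptotic results}

All proofs are in the Appendix. The first result shows that \eqref{eq:pi} solves the original problem.

\begin{theorem}\label{thm:env}
For all $\xi\in\mathbb R$, $m>0$ and $q\in(0,1)$,
\begin{equation}\label{eq:maximin}
\sup_{(\phi_n)\ \mathrm{valid}}\ \inf_{F\in\mathcal D_\xi}\ \liminf_{n\to\infty}\ \EE_{F,m}\,\phi_n=\pi_\xi(m,q).
\end{equation}
More precisely:
\begin{itemize}
\item[(a)] Let $F_\mu=G_\xi(\cdot-\mu)$. Every valid sequence has $\liminf_n\EE_{F_\mu,m}\,\phi_n\le\pi_\xi(m,q)$ for almost all $\mu$. For every $n$, a location invariant test of level $q$ under $G_\xi$ has power at most $\pi_\xi(m,q)$ under $\PP_{G_\xi,m}$.
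\item[(b)] For every compact $I\subset\mathbb R$ and $\varepsilon>0$ there is a valid, location and scale invariant test $\phi$, based on a fixed number of top order statistics, with $\lim_n\EE_{F,m}\,\phi\ge\pi_\xi(m,q)-\varepsilon$ for all $\xi\in I$ and $F\in\mathcal D_\xi$.
\end{itemize}
\end{theorem}

The proof of (a) uses validity only within the family $F_\mu$. Not knowing the index, the scale or the form of $F$ therefore costs nothing beyond not knowing a location parameter.

To evaluate the bound, define for $\xi<-1/2$, with $\alpha=-1/\xi\in(0,2)$,
\begin{equation}\label{eq:K}
K(\xi)=\min_{0\le z\le1}\left\{1-\alpha z+\alpha(\alpha-1)\sum_{j=2}^\infty\frac{z^j}{j(j-\alpha)}\right\},
\end{equation}
and put $K(\xi)=1$ for $\xi\ge-1/2$.

\begin{theorem}\label{thm:value}
Let $m>0$ and $q\in(0,1)$.
\begin{itemize}
\item[(a)] If $\xi\ge-1/2$, then $\pi_\xi(m,q)=\min(1,qe^m)$.
\item[(b)] If $\xi<-1/2$, then $q\le\pi_\xi(m,q)<\min(1,qe^m)$ and $0\le K(\xi)<1$. Each of the two lower bounds is an equality if and only if $\xi=-1$.
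\item[(c)] Fix $\xi\in\mathbb R$ and let $m\to\infty$ with $\log(1/q)/m\to\theta\in[0,\infty)$. Then $\pi_\xi(m,q)\to1$ if $\theta<K(\xi)$, and $\pi_\xi(m,q)\to0$ if $\theta>K(\xi)$.
\end{itemize}
\end{theorem}

Since $\log20<3$, three lost observations suffice asymptotically for power arbitrarily close to one at the 5\% level, whenever $\xi\ge-1/2$. The boundary of detectability thus lies well inside the regime of light truncation.

For $\xi\ge-1/2$ and $m\ge c$ the supremum in \eqref{eq:maximin} equals one. The next result shows that it is not attained, and that a test which reaches it loses all control of its size.

\begin{theorem}\label{thm:imp}
Let $\xi\in\mathbb R$ and $m>0$, and let $(\phi_n)$ be any sequence of tests.
\begin{itemize}
\item[(a)] If $\EE_{F,m}\,\phi_n\to1$ for all $F\in\mathcal G_\xi$, then $\limsup_n\EE_{F^*,0}\,\phi_n=1$ for some $F^*\in\mathcal D_\xi$.
\item[(b)] If, for some $\delta>0$, $\EE_{F,m}\,\phi_n\to1$ for all $F\in\mathcal G_g$ with $\xi<g<\xi+\delta$, then $\limsup_n\EE_{F^*,0}\,\phi_n=1$ for some $F^*\in\mathcal D_\xi$ satisfying \eqref{eq:so}.
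\end{itemize}
\end{theorem}

Here $F^*$ does not depend on $n$, and the tests may use any data-driven threshold.

A quantitative second-order bound removes this obstacle. Consider the minimax type~II error at $m=c$, the smallest $m$ at which \eqref{eq:oracle} equals one:
\[
R_n=\inf\left\{\sup_{F\in\mathcal H}\EE_{F,c}(1-\phi_n):\ \sup_{F\in\mathcal H}\EE_{F,0}\,\phi_n\le q\right\}.
\]
By \eqref{eq:LR}, a test with type~II error $R$ at $c$ has power at least $qe^m(1-R)$ at every $m\le c$. So $R_n$ is also the minimax relative loss of power over $0<m\le c$.

\begin{theorem}\label{thm:rate}
Fix $q$ and $\mathcal H=\mathcal H(\xi,\bar\xi,r,C)$ with $-1/2\le\xi<\bar\xi<\infty$, and put $k=n^{2r/(2r+1)}$. As $n\to\infty$, the ratio $R_n/\Delta_n$ stays bounded away from $0$ and $\infty$, where
\[
\Delta_n=\begin{cases}
k^{-1/2}\log k,&\xi>0,\\
k^{-1/2}\log^2k,&\xi=0,\\
k^{-1/2-\xi},&-1/2<\xi<0,\\
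(\log k)^{-1/2},&\xi=-1/2.
\end{cases}
\]
\end{theorem}

\section{Case studies}

First, we consider the {\bf peaks over threshold test} \eqref{eq:test}.

\begin{corollary}\label{cor}
Let $k=k_n\to\infty$ with $k/n\to0$. Suppose that $\hat\xi_k-g$ and $\hat\sigma_k/a(n/k)-1$ are $O_p(k^{-1/2})$ under $\PP_{F,0}$, for every $F\in\mathcal G_g$ with $g>-1/2$. At all these $F$, the test \eqref{eq:test} has limiting size $q$ and limiting power $\min(1,qe^m)$. However, for each $\xi\ge-1/2$ there is an $F^*\in\mathcal D_\xi$ satisfying \eqref{eq:so} with
\[
\limsup_{n\to\infty}\PP_{F^*,0}(T_{k,n}>c)=1 .
\]
\end{corollary}

The assumed rate is the one that Beirlant et al.\ (2017) report for their estimators. Granted this rate, the limiting power of their test cannot be improved on exact generalised Pareto tails. On the other hand, their Theorem~3 lists no condition linking $k$ and $A$, and has to be read with a bias condition like the one in their Theorem~1. By Theorem~\ref{thm:imp}, no other choice of $k$ or of the statistic can remove the need for a further condition while keeping this power.

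Secondly, we consider {\bf tails near the Gutenberg--Richter law}, which has index $0$, and take $r=1$ in Theorem~\ref{thm:rate}. If negative indices are excluded, the loss of power is of order $n^{-1/3}\log^2n$. If indices down to $-0.2$ are admitted, it is of order $n^{-1/5}$. If indices down to $-1/2$ are admitted, it is of order $(\log n)^{-1/2}$. The bound \eqref{eq:oracle} can thus be approached very slowly, whatever the test.

Thirdly, we consider {\bf very short tails}. For $\xi\le-1$ the minimum in \eqref{eq:K} is at $z=1$, and partial fractions give
\[
K(\xi)=(1+1/\xi)^2\sum_{j=1}^\infty\frac1{j(j+1+1/\xi)} .
\]
In particular $K(-2)=1-\log2$, and $K(\xi)\sim\pi^2(1+\xi)^2/6$ as $\xi\uparrow-1$. For $\xi=-2/3$ the minimiser solves $\sqrt z\,\mathrm{artanh}\sqrt z=1$, and $K(-2/3)=1+\frac12\log(1-z)\approx0.407$. At small levels, detection for $\xi=-2/3$ requires about $2.5$ times as many lost observations as for $\xi=-1/2$.

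\section{Discussion}

The detectability of truncation is governed by the number of lost observations and by the extreme value index. For $\xi\ge-1/2$ the top spacings determine how much parent mass lies beyond the sample maximum. For $\xi<-1/2$ they determine it only in part, and for $\xi=-1$ they carry no information about it.

The tests constructed in the proofs serve to show that the bounds are sharp, and we have not studied them in finite samples. The test in Theorem~\ref{thm:env}(b) depends on $m$, $q$, $I$ and $\varepsilon$. The test in Theorem~\ref{thm:rate} depends on the parameters of $\mathcal H$. Adaptation to $r$ and the constants in Theorem~\ref{thm:rate} remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aban, I.B., Meerschaert, M.M. and Panorska, A.K. (2006). Parameter estimation for the truncated Pareto distribution. \emph{J. Amer. Statist. Assoc.} 101, 270--277.
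\item Beirlant, J., Fraga Alves, I. and Gomes, I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. \emph{Extremes} 19, 429--462.
\item Beirlant, J., Fraga Alves, I. and Reynkens, T. (2017). Fitting tails affected by truncation. \emph{Electron. J. Stat.} 11, 2026--2065. arXiv:1606.02090.
\item Brown, M. (1971). Discrimination of Poisson processes. \emph{Ann. Math. Statist.} 42, 773--776.
\item Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? \emph{Stoch. Models} 28, 109--143.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Ann. Statist.} 26, 434--448.
\item Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
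\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\item Holschneider, M., Z\"oller, G., Clements, R. and Schorlemmer, D. (2014). Can we test for the maximum possible earthquake magnitude? \emph{J. Geophys. Res. Solid Earth} 119, 2019--2028.
\item Janssen, A. and Reiss, R.-D. (1988). Comparison of location models of Weibull type samples and extreme value processes. \emph{Probab. Theory Related Fields} 78, 273--292.
\item Lehmann, E.L. and Romano, J.P. (2005). \emph{Testing Statistical Hypotheses}, 3rd edn. Springer.
\item M\"uller, U.K. and Wang, Y. (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{J. Amer. Statist. Assoc.} 112, 1334--1343.
\item Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.
\item Reiss, R.-D. (1993). \emph{A Course on Point Processes}. Springer.
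\item Smith, R.L. (1985). Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72, 67--90.
\item Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.} 43, 113--122.
\item Zou, J., Davis, R.A. and Samorodnitsky, G. (2020). Extreme value analysis without the largest values: what can be done? \emph{Probab. Engrg. Inform. Sci.} 34, 200--220.
\end{list}}

\appendix
\section*{Appendix: proofs of Theorems}

Put $\kl(x,y)=x\log(x/y)-x+y$. We use the following standard facts on Poisson processes (Brown, 1971; Reiss, 1993, Chapter~3). Let $\lambda,\lambda'$ be positive, locally integrable intensities on an interval, with $H^2=\int(\sqrt\lambda-\sqrt{\lambda'})^2<\infty$. Then the two laws are equivalent. Their Hellinger affinity is $e^{-H^2/2}$, so their total variation distance is at most $H$. If $\int\kl(\lambda,\lambda')$ and $\int\lambda\log^2(\lambda/\lambda')$ are finite, they are the mean and the variance of the log-likelihood ratio under $\lambda$. This last statement follows from the formula on bounded intervals by passing to the limit.

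We also note that a test $\psi(W)$ of size at most $q+\delta$ has power at most $\pi_\xi(m,q)+\delta/q$, as is seen by multiplying it by $q/(q+\delta)$.

\begin{proposition}\label{prop:W}
\leavevmode
\begin{itemize}
\item[(a)] If $\xi\ge-1/2$, then $\Gamma_1$ is almost surely a function of $W$, and $\pi_\xi(m,q)=\min(1,qe^m)$.
\item[(b)] If $\xi<-1/2$, the conditional laws of $W$ given $\Gamma_1=v$, $v>0$, are mutually equivalent.
\item[(c)] The function $\xi\mapsto\pi_\xi(m,q)$ is upper semicontinuous on $\mathbb R$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Write $Z_1=W_j+h_\xi(1/j)+\rho_j$ with $\rho_j=Z_j-h_\xi(1/j)$. For $\xi>-1/2$ we have $\rho_j=O_p(j^{-\xi-1/2})\to_p0$. For $\xi=-1/2$,
\[
\rho_j=-2(\sqrt{\Gamma_j}-\sqrt j)=-\frac{\Gamma_j-j}{\sqrt j}+\frac{(\sqrt{\Gamma_j}-\sqrt j)^2}{\sqrt j}.
\]
The last term has mean at most $j^{-1/2}$. The first terms are centred, with covariance $2^{-|i-i'|/2}$ between $j=2^i$ and $j=2^{i'}$. Hence $N^{-1}\sum_{i=1}^N\rho_{2^i}\to_p0$. In both cases $Z_1$ is a limit in probability of functions of $W$. So $\one\{\Gamma_1>c\}$ is allowed in \eqref{eq:pi}, and it attains the upper bound $\min(1,qe^m)$, which holds for every $\xi$.

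(b) For $0<\alpha<2$ we have $(\partial_s\sqrt{\lambda_s(x)})^2\le(x+s)^{\alpha-3}$. Thus, for $s,s'>0$ and $w\ge0$,
\begin{equation}\label{eq:hell}
\int_w^\infty\left(\sqrt{\lambda_s}-\sqrt{\lambda_{s'}}\right)^2\le\frac{(s-s')^2}{2-\alpha}\,\big(w+\min(s,s')\big)^{\alpha-2}.
\end{equation}
This is finite at $w=0$.

(c) At $\xi_0\ge-1/2$ the function takes its largest possible value, by (a). So let $\xi_0$ and $\xi$ be less than $-1/2$. Let $\pi^{(l)}_\xi$ be the value of \eqref{eq:pi} over functions of $W_2,\dots,W_l$.

Given $\Gamma_1=s^\alpha$ and $W_2,\dots,W_l$, the remaining points $W_j/\alpha$ are Poisson with intensity $\lambda_s$ on $(W_l/\alpha,\infty)$. Replace them by fresh points with intensity $\lambda_1$. By \eqref{eq:hell}, this changes the law of $(\Gamma_1,W)$ in total variation by at most
\[
d_l(\xi)=\EE\min\left\{1,\ (2-\alpha)^{-1/2}\,|\Gamma_1^{1/\alpha}-1|\,(W_l/\alpha)^{\alpha/2-1}\right\}.
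\]
Averaging over the fresh points turns any test into a function of $W_2,\dots,W_l$. Therefore
\[
\pi_\xi(m,q)\le\pi_\xi^{(l)}+(e^m+1/q)\,d_l(\xi).
\]
The first term is continuous in $\xi$, because the density \eqref{eq:dens} is $L^1$-continuous in $\alpha$ by Scheff\'e's lemma. The second is continuous by dominated convergence. Let $\xi\to\xi_0$ and then $l\to\infty$, and use $\pi^{(l)}_{\xi_0}\le\pi_{\xi_0}(m,q)$ and $d_l(\xi_0)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Identity \eqref{eq:maximin} follows from (a) and (b).

(a) The points $\mu+h_\xi(n/\Gamma_j)=\mu+h_\xi(n)+n^\xi Z_j$ form a Poisson process with mean number $-n\log F_\mu(x)$ of points above $x$. Give them independent uniform labels in $\{1,\dots,n\}$, and let $X_i$ be the largest point with label $i$. Then $X_1,\dots,X_n$ is exactly a sample from $F_\mu$, and $V_n=\Gamma_1$.

The points are $X_{n,n}$ and $X_{n,n}-n^\xi W_j$, $j\ge2$. Averaging $\phi_n$ over the labels therefore gives a function $\psi_n(X_{n,n},W)$, where $\psi_n$ does not depend on $\mu$. If $\phi_n$ is location invariant, $\psi_n$ does not depend on its first argument. The second assertion then follows from \eqref{eq:LR} and \eqref{eq:pi}.

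For the first assertion we may assume $\xi<-1/2$, by \eqref{eq:LR} and Proposition~\ref{prop:W}(a). Then $X_{n,n}=\mu+\alpha-\alpha(\Gamma_1/n)^{1/\alpha}$. For a bounded interval $B$, put $\bar\psi_n(W)=|B|^{-1}\int_B\psi_n(\mu+\alpha,W)\,d\mu$. Since $0\le\psi_n\le1$,
\[
\left|\frac1{|B|}\int_B\psi_n\big(\mu+\alpha-\alpha(\Gamma_1/n)^{1/\alpha},W\big)\,d\mu-\bar\psi_n(W)\right|\le\frac{\alpha(\Gamma_1/n)^{1/\alpha}}{|B|},
\]
which tends to zero in $L^1$. Validity and the reverse Fatou lemma give $\EE\bar\psi_n(W)\le q+o(1)$. So $\bar\psi_n$ has power at most $\pi_\xi(m,q)+o(1)$. By \eqref{eq:LR} and Fatou's lemma,
\[
\frac1{|B|}\int_B\liminf_n\EE_{F_\mu,m}\,\phi_n\,d\mu\le\pi_\xi(m,q).
\]
As $B$ is arbitrary, the assertion follows.

(b) Take $I=[-L,L]$ and $0<\varepsilon<1$. We first construct a test that uses the true shape and scale.

Given $\xi_0\in I$, multiply an optimal test in \eqref{eq:pi} by $1-\varepsilon$, and approximate the product in $L^1$ by a $[0,1]$-valued Lipschitz function $\psi$ of finitely many $W_j$. The size and power of $\psi$ are continuous in $\xi$, since each $W_j$ is continuous in $\xi$ for fixed $(\Gamma_j)$. By Proposition~\ref{prop:W}(c), we can thus arrange that
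\begin{equation}\label{eq:local}
\text{size}\le q(1-\varepsilon/2),\qquad\text{power}\ge\pi_\xi(m,q)-3\varepsilon
\end{equation}
for all $\xi$ in an open neighbourhood of $\xi_0$.

Cover $I$ by finitely many such neighbourhoods $O_i\subset(-L-1,L+1)$, with tests $\psi_i$ depending on $W_2,\dots,W_l$. Choose continuous $\chi_i\ge0$ with compact support in $O_i$, such that $\sum_i\chi_i\le1$ with equality on $I$. The function $\Psi(\xi,w)=\sum_i\chi_i(\xi)\psi_i(w)$ is uniformly continuous. The test $\Psi(\xi,W)$ satisfies the size bound in \eqref{eq:local} for all real $\xi$, and the power bound for $\xi\in I$.

Next we insert the estimators of Pickands (1975). For $k\ge l$ and $z_1>\dots>z_{4k}$, put
\begin{equation}\label{eq:pick}
\tilde\xi=\log_2\frac{z_k-z_{2k}}{z_{2k}-z_{4k}},\qquad
\tilde a=\frac{k^{\tilde\xi}(z_k-z_{2k})}{h_{-\tilde\xi}(2)},
\end{equation}
and
\[
\phi(z)=\Psi\left(\tilde\xi,\ \big((z_1-z_j)/\tilde a\big)_{2\le j\le l}\right).
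\]
This function is continuous, and invariant under changes of location and scale. Evaluate it at $z=Z$, and note that
\[
k^\xi(Z_{ik}-Z_{2ik})=\int_{\Gamma_{ik}/k}^{\Gamma_{2ik}/k}v^{-\xi-1}\,dv\qquad(i=1,2).
\]
Hence $\tilde\xi-\xi=O_p(k^{-1/2})$ and $\log\tilde a=O_p(k^{-1/2}\log k)$, uniformly in $|\xi|\le L+2$. On this range, $\EE|\phi(Z)-\Psi(\xi,W)|\to0$ uniformly as $k\to\infty$.

For fixed $(\Gamma_j)$, the estimate $\tilde\xi$ increases with $\xi$. Indeed, after dividing both integrals by $(\Gamma_{2k}/k)^{-\xi-1}$, the first increases with $\xi$ and the second decreases. Comparison with $\xi=\pm(L+2)$ then gives
\[
\sup_{|\xi|\ge L+2}\EE\phi(Z)\le\sup_{|\xi|\ge L+2}\PP(|\tilde\xi|<L+1)\to0 .
\]
So for one sufficiently large $k$, the test $\phi(Z)$ has size at most $q$ for all real $\xi$, and power at least $\pi_\xi(m,q)-4\varepsilon$ on $I$. Apply $\phi$ to the $4k$ largest observations. By \eqref{eq:LR} and \eqref{eq:weak}, its size and power at any $F\in\mathcal D_\xi$ converge to those of $\phi(Z)$.
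\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Part (a) is in Proposition~\ref{prop:W}, and it implies (c) for $\xi\ge-1/2$. From now on let $\xi<-1/2$.

\emph{The bounds on $\pi_\xi$.} Let $\psi$ be an optimal test, so that $0<\EE\psi(W)\le q<1$. By Proposition~\ref{prop:W}(b), both $\EE[\psi\one\{\Gamma_1\le m\}]$ and $\EE[(1-\psi)\one\{\Gamma_1>m\}]$ are positive. This gives $\pi_\xi<\min(1,qe^m)$.

If $\alpha=1$, then $W$ is independent of $\Gamma_1$ and $\pi_\xi=q$. Otherwise $\EE(W_2\,|\,\Gamma_1=v)=\alpha\,\EE[(v+E)^{1/\alpha}-v^{1/\alpha}]$ is strictly monotone in $v$. Conditioning on $\Gamma_1>m$ then changes the law of $W$, and the Neyman--Pearson test has power greater than $q$.

\emph{The constant $K$.} For $s\in[0,1]$ define
\[
J(s)=s^\alpha+\int_0^\infty\kl(\lambda_1(x),\lambda_s(x))\,dx .
\]
With $z=1-s$ and $y=1+x$, the integrand equals
\[
\frac{d}{dy}\left[(y-z)^\alpha-y^\alpha+\alpha zy^{\alpha-1}\right]+\alpha(\alpha-1)\sum_{j\ge2}\frac{z^j}{j}\,y^{\alpha-1-j}.
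\]
The bracket vanishes at infinity because $\alpha<2$. Integration over $y>1$ shows that $J(1-z)$ is the expression minimised in \eqref{eq:K}. So $J$ is continuous and $K=\min J\ge0$. That expression has value $1$ and derivative $-\alpha$ at $z=0$, whence $K<1$. Finally, $J(s)=0$ holds exactly when $s=0$ and $\lambda_0=\lambda_1$, and the latter means $\alpha=1$. This completes (b).

\emph{The case $\theta>K$.} Choose $s\in(0,1)$ and $\varepsilon>0$ with $J(s)+\varepsilon<\theta$. Let $\Pi_0$ be the law of the points $(\Gamma_j/m)^{1/\alpha}-s$, and $\Pi_1$ the law of the points $(1+\Gamma_j/m)^{1/\alpha}-1$. These are Poisson processes with intensities $m\lambda_s$ on $(-s,\infty)$ and $m\lambda_1$ on $(0,\infty)$. The distances from the first point, multiplied by $\alpha m^{1/\alpha}$, are distributed as $W$ under $\Pi_0$, and as $W$ given $\Gamma_1>m$ under $\Pi_1$. Any test in \eqref{eq:pi} is thus a test of $\Pi_0$ against $\Pi_1$ with the same size and power.

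Under $\Pi_1$, the variable $\log(d\Pi_1/d\Pi_0)$ has mean $mJ(s)$, where the term $ms^\alpha$ comes from the empty interval $(-s,0]$. Its variance is $m\int_0^\infty\lambda_1\log^2(\lambda_1/\lambda_s)=O(m)$. By Chebyshev's inequality,
\[
\pi_\xi(m,q)\le qe^{m(J(s)+\varepsilon)}+O(1/m)\to0 .
\]

\emph{The case $\theta<K$.} Choose $\varepsilon>0$ with $\theta<K-\varepsilon$. Partition $(0,l]$ into intervals $B_i$ of length $2^{-l}$, and put $\nu_i(s)=\int_{B_i}\lambda_s$. By the log-sum inequality and Fatou's lemma, the continuous functions $s^\alpha+\sum_i\kl(\nu_i(1),\nu_i(s))$ increase to $J(s)$ as $l\to\infty$. By Dini's theorem they converge uniformly on $[0,1]$. We can therefore fix $l$, and then $0<\delta<\min_i\nu_i(1)$, such that
\begin{equation}\label{eq:dini}
s^\alpha+\sum_i\ \min_{|y-\nu_i(1)|\le\delta}\kl(y,\nu_i(s))\ge K-\varepsilon\qquad(0\le s\le1).
\end{equation}
Let $N_i$ count the points $W_j/(\alpha m^{1/\alpha})$ in $B_i$. Reject if $|N_i/m-\nu_i(1)|\le\delta$ for all $i$.

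Given $\Gamma_1=ms^\alpha$, the $N_i$ are independent Poisson variables with means $m\nu_i(s)$. By the Chernoff bound and \eqref{eq:dini}, the probability of rejection given $\Gamma_1=v\le m$ is at most $e^{v-m(K-\varepsilon)}$. So the size is at most $e^{-m}+me^{-m(K-\varepsilon)}$, which is eventually below $q$. Given $\Gamma_1>m$ we have $\Gamma_1/m\to_p1$, and hence $N_i/m\to_p\nu_i(1)$. The power therefore tends to one.
\end{proof}

\begin{proposition}\label{prop:pert}
Let $F\in\mathcal G_g$ have local index $\gamma$, and suppose that $\EE_{F,m}\,\phi_n\to1$. Let $b\not\equiv0$ be a bounded, continuous, non-decreasing function that vanishes on $(-\infty,0]$. For every $\varepsilon>0$ there are arbitrarily large $n$ and $x_0$ such that the distribution $\tilde F$ with local index $\gamma-b(\cdot-x_0)$, and the same $\mu$ and $\sigma$, satisfies $\EE_{\tilde F,0}\,\phi_n>1-\varepsilon$.
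\end{proposition}

\begin{proof}
Put $x_0=\log n-L$, with a constant $L$ chosen below. Define $\tau(y)\le y$ by
\[
\int_0^{\tau(y)}e^{gv}\,dv=\int_0^y\exp\left(gv-\int_0^vb\right)dv .
\]
The function $\tau$ has a continuous positive derivative and does not depend on $n$. For large $n$, the functions \eqref{eq:u} satisfy $\tilde u=u$ on $[0,x_0]$ and $\tilde u(x_0+y)=u(x_0+\tau(y))$.

We have $y-\tau(y)\to\infty$. For $g<0$ this holds because $\tau$ is bounded. For $g\ge0$ it holds because the right-hand side above is $o(\int_0^{y-M}e^{gv}dv)$ for every fixed $M$.

Under both $F$ and $\tilde F$, the number of observations above $u(x_0)$ is binomial with mean $e^L$, and the two laws agree below $u(x_0)$. For an observation $X$ above this level, $u^{-1}(X)-x_0$ is distributed as $E$ under $F$ and as $\tau(E)$ under $\tilde F$. So $\PP_{\tilde F,0}\ll\PP_{F,0}$. Under $\tilde F$ the likelihood ratio is a product of a tight number of finite factors with a fixed law, and is therefore tight. Hence $\PP_{\tilde F,0}$ is contiguous to $\PP_{F,0}$.

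Let $T_n=u(\log(n/m)+o(1))$ be the truncation point in $\PP_{F,m}$. By \eqref{eq:LR}, $\EE_{F,0}[(1-\phi_n)\one\{X_{n,n}<T_n\}]\to0$. By contiguity the same holds under $\tilde F$.

Choose $M$ with $e^{-M}<\varepsilon/2$, and then $L$ with $\tau(L+M)<L-\log m-1$. Under $\tilde F$, for large $n$ and with probability at least $1-e^{-M}$,
\[
X_{n,n}\le\tilde u(\log n+M)=u\big(\log n-L+\tau(L+M)\big)<T_n .
\]
Thus $\liminf_n\EE_{\tilde F,0}\,\phi_n\ge1-\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
We use a diagonal construction, with $\mu=0$ and $\sigma=1$ throughout. Put
\begin{align*}
\text{in (a):}&\quad\gamma_0\equiv\xi,&b_j(y)&=\min(y^+,1)/j;\\
\text{in (b):}&\quad\gamma_0\equiv\xi+\delta/2,&b_j(y)&=\delta2^{-j}\left(1-2^{-\min(y^+/j,\,1)}\right).
\end{align*}
Let $y_0=n_0=0$. Suppose that beyond $y_{j-1}$ the function $\gamma_{j-1}$ equals $\xi$ in case (a), and $\xi+\delta2^{-j}$ in case (b). Proposition~\ref{prop:pert} gives $n_j>n_{j-1}$ and $x_j>y_{j-1}$ such that $\phi_{n_j}$ rejects with probability above $1-1/(2j)$ under the local index $\tilde\gamma_j=\gamma_{j-1}-b_j(\cdot-x_j)$.

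Choose $y_j>x_j+j$ with $n_je^{-y_j}<1/(2j)$. Let $\gamma_j=\tilde\gamma_j$ on $[0,y_j]$. Beyond $y_j$, let $\gamma_j=\xi$ in case (a), and $\gamma_j=\tilde\gamma_j=\xi+\delta2^{-j-1}$ in case (b).

Let $F^*$ have the local index $\gamma$ that agrees with $\gamma_j$ on $[0,y_j]$ for every $j$. Then $\gamma(x)\to\xi$, so $F^*\in\mathcal D_\xi$. Generate samples of size $n_j$ with local indices $\gamma$ and $\tilde\gamma_j$ from the same exponential variables. They differ with probability at most $n_je^{-y_j}$. Hence $\EE_{F^*,0}\,\phi_{n_j}>1-1/j$.

In case (b), the function $\log(\gamma-\xi)$ is Lipschitz with constant $1/j$ beyond $y_{j-1}$. So $A(t)=\gamma(\log t)-\xi$ is positive and slowly varying, and tends to zero. Therefore
\begin{align*}
\frac{U(tv)-U(t)}{a(t)}&=\int_0^{\log v}\exp\left(\xi y+\int_0^yA(te^w)\,dw\right)dy\\
&=h_\xi(v)+A(t)\int_0^{\log v}ye^{\xi y}\,dy+o(A(t)),
\end{align*}
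which is \eqref{eq:so}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
All implied constants depend only on $q,\xi,\bar\xi,r,C$. Put
\[
x_j=\log(n/j),\qquad x^*=-\log(1-e^{-c/n}),\qquad y^*=x^*-x_k=\log(k/c)+o(1).
\]
The truncation point in $\PP_{F,c}$ is $u(x^*)$. Define the increasing function
\[
\omega(y)=\int_0^yve^{-\xi(y-v)}\,dv .
\]
As $y\to\infty$ it is of order $y$, $y^2$ or $e^{-\xi y}$, according as $\xi>0$, $\xi=0$ or $\xi<0$.

\emph{Lower bound.} Let $\delta=Ck^{-1/2}$ if $\xi>-1/2$, and $\delta=(k\log k)^{-1/2}$ if $\xi=-1/2$. In all cases $\delta\omega(y^*)\asymp\Delta_n\to0$. Let $F_0$ and $F_1$ have $\mu=0$, $\sigma=1$ and local indices
\[
\gamma_0\equiv\xi+\delta,\qquad\gamma_1=\xi+\delta\one_{[0,x_k]}.
\]
Since $e^{-rx_k}=k^{-1/2}$, both belong to $\mathcal H$ for large $n$. They agree below $u_0(x_k)$, and $u_1(x_k+y)=u_0(x_k+\tau(y))$, where
\[
\int_{\tau(y)}^ye^{(\xi+\delta)v}\,dv=\int_0^ye^{\xi v}(e^{\delta v}-1)\,dv .
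\]
Divide by $e^{\xi y}$. Since $\delta y$ and $\delta\omega(y)$ tend to zero uniformly in $0<y\le y^*+1$, we find, uniformly on this range,
\begin{equation}\label{eq:tau}
y-\tau(y)=\delta\omega(y)(1+o(1)).
\end{equation}
At the point $u_1(x_k+y)$, the densities therefore satisfy
\begin{equation}\label{eq:ratio}
\log(f_0/f_1)=(1+\xi)y-(1+\xi+\delta)\tau(y)=O\big(\delta(\omega(y)+y)\big)=o(1).
\end{equation}

Put $t_i=u_i(x^*)$, $d=\delta\omega(y^*)/2$ and $t'=u_1(x^*+d)$. By \eqref{eq:tau}, $t_1<t'<t_0$ for large $n$. Let $B=\{t_1<X_{n,n}\le t'\}$. Suppose that $\phi_n$ has size at most $q$ and type~II error at most $R$ on $\mathcal H$. By \eqref{eq:LR},
\[
\EE_{F_0,0}[(1-\phi_n)\one_B]\le qR,\qquad
\EE_{F_1,0}[\phi_n\one_B]\le q-q(1-R)=qR .
\]
So $2qR$ is at least the integral over $B$ of the minimum of the two sample densities. Keep only those samples with exactly one observation above $t_1$. For the other $n-1$ observations use $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$, which holds for sub-probability densities. This gives
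\begin{equation}\label{eq:two}
2qR\ge\left(n\int_{t_1}^{t'}\min(f_0,f_1)\right)\cdot\frac12\left(\int_{-\infty}^{t_1}\sqrt{f_0f_1}\right)^{2(n-1)} .
\end{equation}
By \eqref{eq:ratio}, the first factor is $cd(1+o(1))\asymp\Delta_n$. For the second, \eqref{eq:tau} and \eqref{eq:ratio} give
\begin{align*}
2-2\int_{-\infty}^{t_1}\sqrt{f_0f_1}&=\bar F_0(t_1)+\bar F_1(t_1)+\int_{-\infty}^{t_1}(\sqrt{f_0}-\sqrt{f_1})^2\\
&=O\left(\frac1n+\frac{k\delta^2}n\int_0^{y^*}(\omega(y)+y)^2e^{-y}\,dy\right).
\end{align*}
The last integral is $O(1)$ for $\xi>-1/2$, and $O(\log k)$ for $\xi=-1/2$. The whole expression is thus $O(1/n)$, and the second factor in \eqref{eq:two} stays away from zero. This proves the lower bound.

\emph{Upper bound.} Round $k$ to a power of two. Let $\mathcal J=\{k\}$ if $\xi>-1/2$. If $\xi=-1/2$, let $\mathcal J$ consist of the powers of two in $[\sqrt k,k]$. Put $N=|\mathcal J|$. Compute \eqref{eq:pick} from $z_j=X_{n-j+1,n}$, and estimate $u'(x)$ and $t=u(x^*)$ by
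\[
\hat v(x)=\tilde a\,e^{\tilde\xi(x-\log n)},\qquad
\hat t=\frac1N\sum_{j\in\mathcal J}\left(X_{n-j+1,n}+\int_{x_j}^{x^*}\hat v(x)\,dx\right).
\]

Let $F\in\mathcal H$ have index $g$, and work under $\PP_{F,0}$. By R\'enyi's representation, $X_{n-j+1,n}=u(\eta_j)$ with $\eta_j=\sum_{i=j}^nE_i/i$ and independent standard exponential $E_i$. The variables $\zeta_j=\eta_j-x_j$ therefore satisfy
\begin{equation}\label{eq:cov}
\EE\,\zeta_j\zeta_{j'}=O(1/\max(j,j')).
\end{equation}
Put $\epsilon=k^{-1/2}+|\zeta_k|+|\zeta_{2k}|+|\zeta_{4k}|$, so that $\EE\epsilon^2=O(1/k)$. Let $\Omega$ be the event that $\epsilon\le1/\log k$ and $|\zeta_j|\le1$ for all $j\in\mathcal J$. Chebyshev's inequality gives $\PP(\Omega^c)=O(k^{-1/2})=O(\Delta_n)$.

The definition of $\mathcal H$ gives, for $x\ge x_{4k}-1$,
\begin{equation}\label{eq:uprime}
u'(x)=a(n)\,e^{g(x-\log n)}\big(1+O(k^{-1/2})\big).
\end{equation}
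Hence on $\Omega$ we have $z_j-z_{2j}=a(n)j^{-g}h_{-g}(2)(1+O(\epsilon))$ for $j=k$ and $j=2k$. It follows that $\tilde\xi=g+O(\epsilon)$ and $\hat v(x_k)=u'(x_k)(1+O(\epsilon))$. Since $\epsilon\log k\le1$,
\[
\hat v(x)-u'(x)=O\big(\epsilon(1+x-x_k)u'(x)\big)\qquad(x_k\le x\le x^*).
\]
On the same range, \eqref{eq:uprime} and $g\ge\xi$ give $u'(x)/u'(x^*)=O(e^{-\xi(x^*-x)})$. In particular, the non-random weights $w_j=u'(x_j)/u'(x^*)$ are $O(j^{-\xi})$. Also, $\log u'$ is Lipschitz, uniformly over $\mathcal H$. So on $\Omega$,
\begin{align*}
\frac{\hat t-t}{u'(x^*)}&=\frac1N\sum_{j\in\mathcal J}w_j\big(\zeta_j+O(\zeta_j^2)\big)\\
&\quad+O\left(\frac\epsilon N\sum_{j\in\mathcal J}\int_{x_j}^{x^*}(1+x-x_k)e^{-\xi(x^*-x)}\,dx\right).
\end{align*}
We bound the $L^1$ norms of these two terms.
\begin{itemize}
\item If $\xi>-1/2$, they are $O(k^{-\xi-1/2})$ and $O(k^{-1/2}\omega(y^*))$.
\item If $\xi=-1/2$, then \eqref{eq:cov} gives
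\[
\EE\Big(\sum_jw_j\zeta_j\Big)^2=O\Big(\sum_{j,j'}\frac{\sqrt{jj'}}{\max(j,j')}\Big)=O(N),\qquad\sum_jw_j\EE\zeta_j^2=O(1).
\]
So the first term is $O(N^{-1/2})$. The integrals in the second term are $O(\sqrt j\,(1+\log(k/j)))$, and their sum is $O(\sqrt k)$. So the second term is $O(1/N)$. Here $N\asymp\log k$.
\end{itemize}
In both cases $D=|\hat t-t|/u'(x^*)$ satisfies $\EE[D\one_\Omega]=O(\Delta_n)$.

It remains to compare the events $\{X_{n,n}<\hat t\}$ and $\{X_{n,n}<t\}$. As $\log u'$ is Lipschitz, there is a constant $c_0>0$ with
\[
|u(x)-t|\ge c_0\,u'(x^*)\min(1,|x-x^*|).
\]
If exactly one of the two events occurs, then either $D\ge c_0$ or $|\eta_1-x^*|\le D/c_0$. Now $D$ and $\Omega$ depend only on $\eta_2,\dots,\eta_n$. Given these, $\eta_1=\eta_2+E_1$ has a density bounded by one. So the two events differ with probability at most
\[
\PP(\Omega^c)+3\,\EE[D\one_\Omega]/c_0\le C_1\Delta_n,
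\]
for a constant $C_1$, uniformly over $\mathcal H$. Since $\PP_{F,0}(X_{n,n}<t)=q$, the test
\[
\phi_n=\frac q{q+C_1\Delta_n}\,\one\{X_{n,n}<\hat t\}
\]
has size at most $q$. By \eqref{eq:LR}, its type~II error at $m=c$ is at most $2C_1\Delta_n/q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $F\in\mathcal G_g$ with $g>-1/2$, work under $\PP_{F,0}$, and put $S=e^{\eta_1-\eta_{k+1}}$. Then $k/S=V_n(1+o_p(1))$. With probability tending to one, $X_{n,n}-X_{n-k,n}=u'(\eta_{k+1})h_g(S)$, and $u'(\eta_{k+1})/a(n/k)=1+O_p(k^{-1/2})$. Hence
\[
\frac{X_{n,n}-X_{n-k,n}}{\hat\sigma_k}=h_g(S)\big(1+O_p(k^{-1/2})\big).
\]
If $g\ne0$, the bracket in \eqref{eq:test} equals $S^g+O_p(k^{-1/2})(S^g-1)$. This is $S^g(1+o_p(1))$, because $g>-1/2$. Since $(\hat\xi_k-g)\log S\to_p0$, we get $\log(T_{k,n}/k)=-\log S+o_p(1)$. If $g=0$, expanding the logarithm gives the same conclusion, with error $O_p(k^{-1/2}\log^2k)$.

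Thus $T_{k,n}/V_n\to_p1$, and \eqref{eq:LR} gives the limiting size and power. The power at $m=c$ tends to one, so Theorem~\ref{thm:imp}(b) applies to every $\xi\ge-1/2$.
\end{proof}

\end{document}
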